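# Monotonic representation of policies for three goal states is undecidable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy system on a finite automaton prescribes the next decision for each state and each goal state. We ask when some monotonic cost function makes the prescribed continuation the unique optimal one after every history. With one goal such a cost always exists. With two goals it can fail to exist, even when the principle of optimality holds after every history. With three goals its existence is undecidable ($\Pi^0_1$-complete), and is NEXP-complete for acyclic automata. The same holds for strictly monotonic costs. Some three-goal system has a monotonic cost but no computable one. Decidability for two goals is left open.

## 1. Introduction

The role of monotonic costs in dynamic programming was recognized in (Mitten 1964), and (Karp and Held 1967) and (Ibaraki 1972) studied it for finite automata with a cost structure. In this setting (Smith 1980) showed that the principle of optimality is exactly what is needed for the functional equations to recover all optimal sequences. He also showed that a cost obeying the principle can be replaced by a strictly monotonic cost with the same optimal sequences.

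That replacement preserves optimality from the start state. The principle as stated in (Bellman 1957) also concerns the remaining decisions, which should be optimal for the state that has been reached. A solved dynamic program is used in this way, as a table that says how to proceed from any state to any goal. We ask whether Smith's theorem extends to such tables. *Which tables of policies are optimal, after every history, for a single monotonic cost?*

For additive costs this is an inverse shortest path problem, which linear programming solves in polynomial time (Ben-Ameur and Gourdin 2003). Obstructions beyond the principle of optimality are described in (Broström and Holmberg 2009) and (Bodwin 2019). Those obstructions come from adding inequalities, so they do not apply to general monotonic costs. In a control setting, (Jones and Peet 2021) show that the principle is necessary for a monotonic backward recursion when solutions are unique.

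The closest undecidability results we know are (Ibaraki 1974), where the input includes a recursive cost function, and (Zantema 1995), on total well-orders compatible with a term rewriting system. Our input is only a finite automaton and a table of decisions.

Theorems 1 and 2 show that the principle of optimality suffices for one goal but not for two. Theorems 3 to 5 show that with three goals no decidable condition can take its place. Two devices are borrowed: the simulation of machines by tilings (Wang 1961), and the coding of truth values by comparisons, familiar from ordering problems such as (Opatrny 1979).

## 2. Definitions.

Let $(A,Q,q_0,Q_f,t)$ be a finite automaton with a partial transition function $t$ and with every state reachable. The final states $r_1,\dots,r_k$ are the *goals*, and they admit no decisions. A *history* is a sequence $x\in A^*$ for which the state $t(x)$ reached from $q_0$ is defined. It is *open* if $t(x)$ is not a goal.

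A *cost* is a positive real function $g$ on histories such that $g(xa)$ depends only on $g(x)$, $t(x)$ and $a$. This is the cost of a sequential decision process with its data fixed. It is *monotonic* if
$$t(x)=t(y),\quad g(x)\le g(y)\ \Longrightarrow\ g(xa)\le g(ya).$$
It is *strictly monotonic* if the implication also holds with both inequalities strict.

A *policy system* gives a decision $\sigma_i(q)$ for each goal $r_i$ and each other state $q$ from which $r_i$ is reachable. Following $\sigma_i$ from $q$ must lead to $r_i$, by a sequence that we call $T_i(q)$. A cost $g$ *represents* the system if
$$g(xT_i(t(x)))<g(xy)\tag{1}$$
for every history $x$, every $i$, and every $y\ne T_i(t(x))$ leading from $t(x)$ to $r_i$. Strictness matters, since a constant cost makes every policy optimal.

The system is *consistent* if initial segments of $T_i(q)$ and $T_j(q)$ that reach the same state are always equal. This is what the principle of optimality says about uniquely optimal policies.

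The system is *plain* if $A=\{1,\dots,k\}$, every non-goal state admits all $k$ decisions, and repeating decision $i$ always leads to $r_i$, with $\sigma_i\equiv i$. A pair $(q,i)$ with $t(q,i)=r_i$ is an *exit*.

We use two elementary facts. First, every countable linear order embeds in the positive rationals. Second, let $X$ and $Y$ be totally preordered, and let $R\subseteq X\times Y$ be closed under decreasing $x$ and increasing $y$. Putting $x$ before $y$ when $(x,y)\in R$, and after $y$ otherwise, gives a total preorder on the disjoint union. We call it the *merge* along $R$.

## 3. Representations of a policy system.

**Lemma 1.** A system with a monotonic representation has a strictly monotonic one.

*proof:* Give the empty history $\epsilon$ the key $(g(\epsilon),\bot)$. Give $xa$ the key $(g(xa),(t(x),a))$ followed by the key of $x$. Order the symbols $\bot$ and $(q,a)$ arbitrarily, order the keys lexicographically, and embed this order in the positive rationals to obtain $g'$.

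Strict inequalities of $g$ persist, so (1) holds for $g'$. If $t(x)=t(y)$ and $g'(x)<g'(y)$, then $g(x)\le g(y)$ and hence $g(xa)\le g(ya)$. In case of equality, the keys of $xa$ and $ya$ compare as those of $x$ and $y$ do. Thus $g'(xa)<g'(ya)$. QED

**Theorem 1.** A system with one goal has an additive representation. A system with any number of goals that has a monotonic representation is consistent.

*proof:* With one goal, start at cost 1, and charge 0 for a prescribed decision and 1 for any other.

For the second claim, suppose that different initial segments $y$ of $T_i(q)$ and $z$ of $T_j(q)$ both reach $q'$. Let $t(x)=q$. If $g(xz)\le g(xy)$, appending $T_i(q')$ contradicts (1). So $g(xy)<g(xz)$, and by symmetry the reverse inequality also holds. QED

For plain systems it helps to describe an open history $x$ by $k$ *coordinates* $\alpha_1(x),\dots,\alpha_k(x)$, each in a linearly ordered set. We consider two conditions.

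- **(C1)** If $xi$ is open, then $\alpha_i(xi)=\alpha_i(x)$, and $\alpha_j(xi)>\alpha_j(x)$ for $j\ne i$.
- **(C2)** If $t(x)=t(y)$, then $\alpha_i(x)\le\alpha_i(y)$ holds for all $i$ or for none.

**Lemma 2.** Let $g$ be a monotonic representation of a plain system, and put $\alpha_i(x)=g(xT_i(t(x)))$. Then (C1) holds. Moreover, if $i\ne j$ and the open histories $xi$ and $yj$ end at the same state, then
$$\alpha_i(x)\le\alpha_i(y)\ \Longrightarrow\ \alpha_j(x)<\alpha_j(y).\tag{2}$$

*proof:* (C1) follows from (1). Under the premise of (2), (C1) gives $\alpha_i(xi)<\alpha_i(yj)$. Monotonicity then forces $g(xi)<g(yj)$, and therefore
$$\alpha_j(x)<\alpha_j(xi)\le\alpha_j(yj)=\alpha_j(y).$$
QED

**Lemma 3.** A plain system that has coordinates satisfying (C1) and (C2) has a strictly monotonic representation.

*proof:* We may take the coordinates to be positive rationals. Put $g(x)=\alpha_1(x)$ for open $x$, and $g(xi)=\alpha_i(x)$ when $xi$ ends at $r_i$.

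Let $x,y$ be open histories at one state. By (C2), $g$ compares them as $\alpha_i$ does. By (C1) and (C2), $g$ compares $xi$ and $yi$ in the same way. So $g$ is a strictly monotonic cost.

A continuation $yi$ of $x$ to $r_i$ costs $\alpha_i(xy)\ge\alpha_i(x)$, with equality only if $y$ consists entirely of $i$'s. This gives (1). QED

**Theorem 2.** There is a consistent acyclic plain system with two goals that has no monotonic representation. It is nevertheless represented by a cost under which, after every history, each initial segment of an optimal continuation is an optimal continuation to the state it reaches.

*proof:* Take eight non-goal states, reached by $\epsilon,1,2,12,21,11,22,122$, with
$$t(212)=t(11),\qquad t(121)=t(22),\qquad t(211)=t(122).$$
All decisions at these last three states are exits.

Suppose that $g$ is a monotonic representation. We have $\alpha_1(1)=\alpha_1(\epsilon)<\alpha_1(21)$. Since $t(11)=t(212)$, (2) gives $\alpha_2(1)<\alpha_2(21)$. Hence
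$$\alpha_2(122)=\alpha_2(1)<\alpha_2(21)<\alpha_2(211),$$
and so $g(122)<g(211)$. Interchanging the two decisions gives $g(211)<g(122)$, a contradiction.

For the other claims, choose one route for each pair of states joined by a route. To the goals choose the policies. From $q_0$ to the last three states choose $11$, $22$ and $122$. All remaining routes are unique. Every segment of a chosen route is chosen, so the system is consistent.

Let $g(x)$ be the least number of initial decisions whose removal from $x$ leaves a chosen route, plus an injective term in $(0,1)$. After a history $x$, a chosen continuation costs less than $|x|+1$ and any other continuation costs more. So the optimal continuations are exactly the chosen routes. QED

## 4. Representation of an order system with three goals.

We first make inequality (2) available as a constraint. In a plain system with three goals, a *link* $(P,i;P',j)$, with $i\ne j$, consists of a set $P$ of states with $i$-exits and a set $P'$ of states with $j$-exits. Coordinates *satisfy* the link if (2) holds for every $x$ ending in $P$ and every $y$ ending in $P'$.

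Consider a list of links in which no exit is used twice. Its *expansion* redirects the exits of each link to a new state, all of whose decisions are exits. The expansion is again plain. By lemma 2, a monotonic representation of it gives coordinates on the original system that satisfy (C1) and all the links. The converse is proved in the appendix.

**Lemma 4.** If some coordinates satisfy (C1), (C2) and all the links, then the expansion has a strictly monotonic representation.

Next we define the constraints that links will express. Let $\Gamma$ be a finite directed multigraph with a root from which every vertex is reachable. Some arc leaves the root and none enters it. The vertices are called *sorts*. A *row* is a walk from the root, and its sort is its last vertex.

Order the rows by length and then lexicographically, as $x_0<x_1<\cdots$. If $x<y$ are of one sort, then $x\tau<y\tau$ for each arc $\tau$ leaving that sort.

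An *order system* over $\Gamma$ consists of the following.

- Each sort $K$ has a finite set of *tracks*. It includes the distinct *basic* tracks $f=f_K$ and, for each arc $\tau$ leaving $K$, $\tau^-$ and $\tau^+$.
- There is a finite set of *rules* $(a,b;c,d)$. Here $a\ne b$, the tracks $a,c$ have a common sort, and the tracks $b,d$ have a common sort.

A *solution* assigns a value $a(x)$, in one linearly ordered set, to each track $a$ and each row $x$ of its sort. For all arcs, rules and rows it must satisfy
$$\tau^-(x)<f(x\tau)<\tau^+(x),\tag{3}$$
$$a(x)\le b(y)\ \Longrightarrow\ c(x)<d(y).\tag{4}$$
A solution is *regular* if:

- all values are distinct, and every track is increasing in $x$;
- $f(x_n)=3n$ and $\tau^\pm(x)=f(x\tau)\pm1$;
- all other tracks take values above all the integers.

**Theorem 3.** From an order system one can construct in polynomial time a plain system with three goals, acyclic if $\Gamma$ is, with the following properties.

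(a) If the order system has a regular solution, the plain system has a strictly monotonic representation.

(b) Every monotonic representation $g$ yields a solution in which different tracks never share a value. Each value $a(x)$ is the cost under $g$ of a history computable from $a$ and $x$.

*proof:* Add the *identity rules* $(a,b;a,b)$ for all tracks $a\ne b$. Every regular solution satisfies them.

*Construction.* An *$i$-path* is a path whose decisions are all $i$. For each sort $K$ build a tree with root $\rho_K$ as follows.

1. The *spine* is a 3-path from $\rho_K$, through one state $s_a$ for each track $a$ of $K$, to a state $s_K$.
2. The *column* of $a$ is a 1-path leaving $s_a$. It passes through one *port* for each rule with fourth entry $a$, and ends at $C_a$. As an exception, the column of $\tau^+$ leaves $C_{\tau^-}$ instead of $s_{\tau^+}$.
3. The *beam* of $a$ is a 2-path leaving $s_a$. It passes through a *head* $h_a$, then through one port for each rule with first entry $a$, and ends at $B_a$.
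4. Decision 1 leads from $s_K$ to $w_K$.
5. Let $\pi$ be a rule. Decision 1 leads from its beam port to $u_\pi$. Decision 2 leads from its column port to $v_\pi$, and from $v_\pi$ to $v'_\pi$.
6. Let $\tau$ be an arc leaving $K$. Decision 2 leads from $C_{\tau^+}$ to $z_\tau$, and from $z_\tau$ to $z'_\tau$.

Join the trees by letting decision 2 lead from $C_{\tau^-}$ to $\rho_{K'}$ for each arc $\tau:K\to K'$. All remaining decisions are exits. The start state is $\rho$ of the root sort.

The system is plain. The histories ending at a state $q$ of the tree of $K$ correspond bijectively to the rows $x$ of sort $K$, and we write them $q(x)$.

The *tips of $K$* are the states $v_\pi$ in the tree of $K$, together with the states $z'_\tau$ for arcs $\tau$ **entering** $K$. We use the following links. There is one of type L1–L4 and L8 for each sort, one of type L5 and L6 for each track, and one of type L7 for each rule.

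| | $P$ | $i$ | $P'$ | $j$ |
|---|---|---|---|---|
| L1 | $s_K$ | 3 | the heads and tips of $K$ | 1 |
| L2 | the $C_a$ of $K$, except the $C_{\tau^-}$ | 1 | the heads of $K$ | 3 |
| L3 | the $B_a$ of $K$ | 2 | $w_K$ | 3 |
| L4 | $w_K$ | 1 | the tips of $K$ | 3 |
| L5 | $C_c$ | 3 | the $u_\pi$ with third entry $c$; if $c=f_K$, also the $z'_\tau$ with $\tau$ entering $K$ | 2 |
| L6 | $B_b$ | 3 | the $v'_\pi$ with second entry $b$ | 1 |
| L7 | $u_\pi$ | 1 | $v'_\pi$ | 2 |
| L8 | $\rho_K$ | 2 | the $z_\tau$ with $\tau$ entering $K$ | 3 |

Each listed pair is an exit, and none is listed twice. The required system is the expansion.

*(b):* Take the coordinates of lemma 2. Fix a row $x$ of sort $K$, and omit it from the notation.

Since $\alpha_3(s_K)=\alpha_3(\rho_K)<\alpha_3(h_b)$, L1 gives $\alpha_1(s_K)<\alpha_1(h_b)$. Every column has the first coordinate of some spine state, so $\alpha_1(C_a)<\alpha_1(h_b)$. Then L2 gives $\alpha_3(C_a)<\alpha_3(h_b)$. This holds for $a=\tau^-$ too, because $C_{\tau^-}$ precedes $C_{\tau^+}$.

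Also $\alpha_2(B_b)=\alpha_2(s_b)<\alpha_2(w_K)$, so L3 applies. Thus, for all tracks $a,b$ of $K$,
$$\alpha_3(C_a)<\alpha_3(h_b)<\alpha_3(B_b)<\alpha_3(w_K).\tag{5}$$

Let $p$ be any history ending at a tip of $K$. Since $\alpha_1(w_K)=\alpha_1(s_K)$, applying L1 and then L4 gives
$$\alpha_3(\rho_K(x))\le\alpha_3(p)\ \Longrightarrow\ \alpha_3(w_K(x))<\alpha_3(p).\tag{6}$$

Now let $\pi=(a,b;c,d)$ be a rule, and let $x,y$ be rows of the appropriate sorts. The history $u_\pi(x)$ extends $h_a(x)$. Hence (5), L5 and the position of the beam port give
$$\alpha_2(C_c(x))<\alpha_2(u_\pi(x)),\qquad \alpha_1(u_\pi(x))<\alpha_1(B_a(x)).$$
By (5) and (6), $\alpha_3(B_b(y))<\alpha_3(v_\pi(y))<\alpha_3(v'_\pi(y))$. Hence L6 and the position of the column port give
$$\alpha_1(B_b(y))<\alpha_1(v'_\pi(y)),\qquad \alpha_2(v'_\pi(y))<\alpha_2(C_d(y)).$$
Combining these four inequalities with L7, we obtain
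$$\alpha_1(B_a(x))\le\alpha_1(B_b(y))\ \Longrightarrow\ \alpha_2(C_c(x))<\alpha_2(C_d(y)).\tag{7}$$

Define $a(x)=\alpha_2(C_a(x))$. Suppose that $a(x)\le b(y)$. The contrapositive of (7) for the rule $(b,a;b,a)$ gives $\alpha_1(B_a(x))<\alpha_1(B_b(y))$. Then (7) for $\pi$ gives $c(x)<d(y)$. This proves (4). For the identity rules, (4) says that different tracks never share a value.

It remains to prove (3). By (C1),
$$\tau^-(x)=\alpha_2(\rho(x\tau))<f(x\tau),\qquad \tau^-(x)<\tau^+(x)=\alpha_2(z_\tau(x)).$$
So L8 gives $\alpha_3(\rho(x\tau))<\alpha_3(z_\tau(x))<\alpha_3(z'_\tau(x))$. By (5) and (6) for the row $x\tau$, we get $\alpha_3(C_f(x\tau))<\alpha_3(z'_\tau(x))$. Finally L5 gives $f(x\tau)<\alpha_2(z'_\tau(x))=\tau^+(x)$.

*(a):* Given a regular solution, we define coordinates $\alpha_i=(M_i,\nu_i)$, compared lexicographically. The first components of $q(x)$ are given below. Tracks are evaluated at $x$ unless shown otherwise, and $\pi=(a,b;c,d)$.

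| $q$ | $(M_1,M_2,M_3)$ |
|---|---|
| $\rho_K$ | $(f,\ f-1,\ f)$ |
| other spine states, heads, $w_K$ | $(f,f,f)$ |
| ports on the column of $a$, and $C_a$ | $(f,a,f)$ |
| ports on the beam of $a$, and $B_a$ | $(a,f,f)$ |
| $u_\pi$ | $(a,c,f)$ |
| $v_\pi$ | $(f,d,f)$ |
| $v'_\pi$ | $(b,d,f)$ |
| $z_\tau,\ z'_\tau$ | $(f(x\tau),\ f(x\tau)+1,\ f(x\tau))$ |

Number the states of all the trees by $\nu$, increasing along tree edges. Take all spine states first, then the columns, then the beams, then the $w_K$, and then the rest. For a history $p$, let $\nu_i(p)$ be the number of the state entered by its last decision other than $i$. If there is no such decision, use the number of the start state.

Every entry of the table is strictly increasing in $x$. This gives (C2).

For (C1), a decision $i$ preserves $M_i$ and $\nu_i$, and decreases no $M_j$. Along a tree edge it strictly increases $\nu_j$ for $j\ne i$, except possibly for $\nu_2$ on leaving $\rho_K$. There $M_2$ strictly increases. Along a transition from $C_{\tau^-}$ to $\rho_{K'}$, both $M_1$ and $M_3$ strictly increase. So (C1) holds.

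It remains to check the links. The premise of L7 implies $a(x)\le b(y)$, and (4) then gives a strict inequality in $M_2$.

For the other links, associate the row $x\tau$ with $z_\tau(x)$ and $z'_\tau(x)$, and the row $x$ with every other $q(x)$. Let $p$ end in $P$ and $p'$ in $P'$, with associated rows $x$ and $y$, and suppose that $\alpha_i(p)\le\alpha_i(p')$.

In L1–L6 this gives $f(x)\le f(y)$. In L8 it gives $f(x)-1\le f(y)+1$. In either case $x\le y$, and the table gives $M_j(p)\le M_j(p')$.

This inequality is strict when $p'$ ends at $z'_\tau$ in L5. In every other case, neither end state is entered by decision $j$, so $\nu_j(p)$ and $\nu_j(p')$ are the numbers of the end states. The state in $P$ has the smaller number. Hence $\alpha_j(p)<\alpha_j(p')$, and lemma 4 applies. QED

## 5. Undecidability of representation.

Order systems can impose inequalities along any relation recognized by a finite automaton. A *two-tape automaton* over $\Gamma$ has finitely many *modes*, each carrying a pair of sorts. The initial mode carries the root twice. Each move reads one arc on one tape and changes the corresponding sort along that arc.

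Let $R_\mu$ be the set of pairs of rows that lead to mode $\mu$, and let $R$ be the union of the $R_\mu$ over the final modes. The *requirement* $(c,d,R)$ says that $c(x)<d(y)$ for all $(x,y)\in R$. The next lemma is proved in the appendix.

**Lemma 5.** Given a requirement, one can in polynomial time add tracks and rules to an order system so that every solution of the enlarged system meets the requirement. Every regular solution of the original system that meets the requirement extends to a regular solution of the enlarged system.

A *tile system* consists of tiles $1,\dots,m$ with $m\ge2$, the allowed horizontal and vertical pairs, and a tile prescribed at the corner $(0,0)$. We use three standard facts.

**Proposition 1.**

(i) Tileability of $\mathbb N^2$ is $\Pi^0_1$-complete.

(ii) Tileability of the $2^n\times2^n$ square, with $n$ in unary, is NEXP-complete.

(iii) Some tile system tiles $\mathbb N^2$ but has no computable tiling.

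*proof:* These follow from the simulation of a Turing machine by successive lines of tiles; see (Wang 1961, Hanf 1974, van Emde Boas 1997). For (iii), simulate a machine that guesses, bit by bit, a set separating two recursively inseparable enumerable sets, and halts if it detects an error.

**Lemma 6.** From a tile system and either kind of region one can construct an order system in polynomial time, with $\Gamma$ acyclic in the case of the square. It has tracks $e_1,\dots,e_m$, indexed modulo $m$, on a sort whose rows are the cells. Say that a cell $x$ *shows* tile $\lambda$ if $e_{\lambda+1}(x)\le e_\lambda(x)$.

(a) If a tiling exists, there is a regular solution.

(b) In any solution every cell shows some tile, and any choice of shown tiles is a tiling.

*proof:* For $\mathbb N^2$, let $\Gamma$ be a path of two arcs with a loop at each non-root vertex. A row of the last sort is the cell given by its two loop counts. For the square, let $\Gamma$ be a path of $2n$ steps with two parallel arcs, 0 and 1, at each step. A row of the last sort spells the two coordinates of a cell in binary.

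In both cases the maps $\varphi$ taking a cell to its right or upper neighbor are strictly increasing where defined. Their graphs, the inverse relations, and the relation containing only (corner, corner) are recognized by two-tape automata. These have $O(1)$ modes for $\mathbb N^2$ and $O(n)$ modes for the square.

Require $e_\lambda<e_{\lambda+1}$ at the corner for every tile $\lambda$ other than the prescribed one. For each pair $(\lambda,\lambda')$ forbidden in direction $\varphi$, add new tracks $c,d,c',d'$, the rules
$$(e_{\lambda+1},e_\lambda;\,c,d),\qquad(e_{\lambda'+1},e_{\lambda'};\,c',d'),$$
and the requirements $d(x)<c'(\varphi x)$ and $d'(\varphi x)<c(x)$. Implement all the requirements by lemma 5.

*(b):* A cyclic sequence cannot increase at every step, so each cell shows a tile. The corner shows only the prescribed tile. If $x$ showed $\lambda$ and $\varphi x$ showed $\lambda'$ for a forbidden pair, we would have
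$$c(x)<d(x)<c'(\varphi x)<d'(\varphi x)<c(x).\tag{8}$$

*(a):* Let $\theta$ be a tiling. Arrange the values of the $e_\lambda$ in blocks, one per cell, in the order of the cells. Within the block of $x$ use the order
$$e_{\theta(x)+1}<e_{\theta(x)+2}<\dots<e_{\theta(x)}.$$
Then $x$ shows only $\theta(x)$.

For each forbidden pair, form one chain of blocks $\{c(x),d(x)\}$ and another of blocks $\{c'(y),d'(y)\}$, both in the order of the cells. Unite the block of $x$ in the first chain with the block of $\varphi x$ in the second. Since $\varphi$ is strictly increasing, the resulting blocks can be linearly ordered consistently with both chains.

The two rules now hold for any two different cells $x,y$: the conclusion is true if $x<y$, and the premise is false if $x>y$. Inside a block we need only inequalities of the kinds in (8). Since $\theta$ is a tiling, at most three of the four are needed, and so they can be met.

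Place all these values above the integers, using a separate interval for the $e_\lambda$ and for each forbidden pair. This is a regular solution meeting the requirements, and lemma 5 extends it. QED

**Theorem 4.** Deciding whether a policy system has a monotonic representation is $\Pi^0_1$-complete. For acyclic automata it is NEXP-complete. Both statements also hold for strictly monotonic representations, and for inputs restricted to consistent plain systems with three goals.

*proof:* By lemma 1, the monotonic and strictly monotonic problems are the same.

*(upper bounds):* A monotonic representation amounts to a total preorder on histories that obeys (1) and monotonicity. Each instance of these conditions mentions at most four histories. By König's lemma, such a preorder exists iff for every $N$ one exists on the histories of length at most $N$. This is a $\Pi^0_1$ condition. An acyclic automaton has at most exponentially many histories, so in that case we can guess the preorder and check it.

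*(lower bounds):* Apply lemma 6 and then theorem 3. The resulting system has a monotonic representation iff the region can be tiled. Now use proposition 1(i) and (ii).

Consistency can be tested in polynomial time, and by theorem 1 an inconsistent system has no monotonic representation. So any inconsistent output of the reduction may be replaced by the system of theorem 2, with a third decision that is always an exit. QED

Smith also assumes that the least cost of reaching each state is attained. The representations constructed above have this property, because the rows are well-ordered and each link state merges finitely many families of them. So the lower bounds hold under that convention too.

**Theorem 5.** There is a plain system with three goals that has a strictly monotonic representation, but has no monotonic representation $g$ for which the real number $g(x)$ is computable uniformly in $x$.

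*proof:* Apply lemma 6 and theorem 3 to the tile system of proposition 1(iii). A strictly monotonic representation exists.

Suppose that some monotonic representation were computable. By theorem 3(b), the numbers $e_1(x),\dots,e_m(x)$ would be distinct reals, computable uniformly in $x$. By approximating them we could find a tile shown by each cell. Lemma 6(b) would then give a computable tiling. QED

## 6. Conclusion.

From a fixed start state, the principle of optimality and strict monotonicity describe the same optimal sequences. They no longer do so when policies for two goals must remain optimal after every history. With three goals, the policy systems that have a monotonic representation admit no decidable characterization. Even the acyclic ones cannot be recognized in NP, since NP $\ne$ NEXP.

We have not determined whether the problem is decidable for two goals. Our construction uses the third coordinate to transfer comparisons between the other two, and does not apply to that case.

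## Appendix

*proof of lemma 4:* We extend the coordinates one link $(P,i;P',j)$ at a time, leaving all earlier comparisons unchanged.

Let $X$ and $Y$ be the sets of histories ending in $P$ and $P'$. Preorder $X$ by $\alpha_i$ and $Y$ by $\alpha_j$. Let $\preceq$ be their merge along the relation
$$\alpha_i(x)\le\alpha_i(y')\ \text{ for some }y'\in Y\text{ with }\alpha_j(y')\le\alpha_j(y).$$
If $x\prec y$, the link gives $\alpha_j(x)<\alpha_j(y')\le\alpha_j(y)$. If $y\prec x$, taking $y'=y$ shows that $\alpha_i(y)<\alpha_i(x)$.

The histories ending at the new state are the $xi$ and the $yj$. Put $\alpha_i(xi)=\alpha_i(x)$ and $\alpha_j(yj)=\alpha_j(y)$.

Let $D(x)$ be the set of existing values that are at most $\alpha_j(z)$ for some $z\in X\cup Y$ with $z\preceq x$. Insert a new value $\alpha_j(xi)$ immediately above $D(x)$. Order new values that fall in the same cut by $\preceq$, giving equivalent elements the same value.

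The set $D(x)$ grows with $x$. It contains $\alpha_j(x)$, and it contains $\alpha_j(y)$ for $y\prec x$. It omits $\alpha_j(y)$ for $y\succ x$, since every $z\preceq x$ then has $\alpha_j(z)<\alpha_j(y)$. Hence $\alpha_j(xi)>\alpha_j(x)$, and $\alpha_j$ orders the new histories according to $\preceq$.

Insert the values $\alpha_i(yj)$ symmetrically. In the remaining coordinate, place the new histories above all existing values, in the order $\preceq$. Now (C1) and (C2) hold at the new state. When all links have been treated, lemma 3 applies. QED

*proof of lemma 5:* For each mode $\mu$ add tracks $a_\mu,b_\mu$ on its two sorts. Let $\iota$ be the initial mode, and let $\tau_0$ be an arc leaving the root. Add the rule $(\tau_0^-,\tau_0^+;a_\iota,b_\iota)$, and for each final mode $\mu$ add $(a_\mu,b_\mu;c,d)$.

For each move $\mu\to\mu'$ that reads an arc $\tau$, add a new track $\ell$ on the sort that $\tau$ leaves. Add the rules
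$$(a_\mu,b_\mu;\ell,b_{\mu'}),\quad(f,\tau^+;a_{\mu'},\ell)\qquad\text{if }\tau\text{ is read on the first tape},$$
$$(a_\mu,b_\mu;a_{\mu'},\ell),\quad(\tau^-,f;\ell,b_{\mu'})\qquad\text{if }\tau\text{ is read on the second tape}.$$
Here $f$ belongs to the sort that $\tau$ enters.

In any solution, $a_\mu(x)<b_\mu(y)$ holds for all $(x,y)\in R_\mu$, by induction on the run. The initial case follows from (3). By (3) and the rules, the two kinds of move give
$$a_{\mu'}(x\tau)<\ell(x)<b_{\mu'}(y)\qquad\text{and}\qquad a_{\mu'}(x)<\ell(y)<b_{\mu'}(y\tau)$$
respectively. The rules for the final modes then give the requirement.

Conversely, take a regular solution that meets the requirement. Let $\bar R_\mu$ consist of the pairs $(x,y)$, of the sorts of $\mu$, such that $x\le x'$ and $y'\le y$ for some $(x',y')\in R_\mu$. Define $a_\mu$ and $b_\mu$ by the merge along $\bar R_\mu$, in a separate interval above all the old values. Then $a_\mu(x)<b_\mu(y)$ iff $(x,y)\in\bar R_\mu$.

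For a move on the first tape, put $\ell(x)$ just above $a_{\mu'}(x\tau)$. For a move on the second tape, put $\ell(y)$ just below $b_{\mu'}(y\tau)$. In each case no other value of $a_{\mu'}$ or $b_{\mu'}$ lies in between. All the new tracks are increasing.

The first rule of each move holds because appending $\tau$ preserves the order of rows, and so carries $\bar R_\mu$ into $\bar R_{\mu'}$. The second rule holds because, in a regular solution, $f(z)\le\tau^+(x)$ implies $z\le x\tau$, and $\tau^-(y)\le f(z)$ implies $y\tau\le z$.

The initial rule holds because $R_\iota$ contains the pair of empty rows. The final rules hold because $c(x)\le c(x')<d(y')\le d(y)$. QED
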